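\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\Sg}{{\boldsymbol{\Sigma}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Strong Convexity of the Finite-Data Objective for Total Sensitivity Kernels, and Where It Fails}
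\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total sensitivity kernels (TSKs) weight the inputs of a function by $d$ factors, chosen to minimize the function's norm in a reproducing kernel Hilbert space. Darges and Weidensager proved that the squared norm is strongly convex in the factors. Their algorithm minimizes a finite-data objective instead, and they speculated that this objective is convex with high probability. We extend their theorem to arbitrary sets of data sites: the logarithm of the objective is strongly convex on an explicit region, which exhausts the open cube of factors as the sites become dense. The learned factors are then unique under a mild condition on the target. For every nonzero target we bound their error by the square of the previously known bound, up to a constant, and this order is optimal. On the whole cube the speculation is false. For the Laplace kernel, uniform samples and any non-additive target in dimension $d\geq3$, the objective is non-convex with probability tending to one. We also give a counterexample for $d=2$ and show that the exponent in our convexity condition is sharp.
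\end{abstract}
\maketitle

\section{Introduction}

Suppose that a function $f$ of $d$ inputs is known only at $M$ points and is to be recovered by kernel interpolation. The outcome depends on how well the kernel reflects which inputs matter. Weighted spaces~\cite{SW} express this through weights on groups of inputs. The weights can be prescribed, as in the recent quasi-interpolation schemes of~\cite{Sun}, or fitted to the data, as in~\cite{AB}.

Darges and Weidensager~\cite{DW} fit them by means of total sensitivity kernels (TSKs),
\begin{equation}\label{eq:tsk}
\kappa_\Sg(\x,\y)=\prod_{k=1}^d\big(1-\Sigma_k+\Sigma_k\kappa_k(x_k,y_k)\big).
\end{equation}
The ideal factors $\Sg^*$ minimize $g(\Sg)=\|f\|_\Sg^2$, the squared norm of $f$ in the reproducing kernel Hilbert space (RKHS) of $\kappa_\Sg$. Their main theorem~\cite[Theorem~3.4]{DW} states that $g$ is strongly convex on $(0,1)^d$. As $f$ is unknown, their algorithm minimizes
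\[
g_M(\Sg)=\bs f_M^*\bs K_\Sg^{-1}\bs f_M,
\]
where $\bs f_M$ is the data vector and $\bs K_\Sg$ the kernel matrix. They show that $g_M\to g$ uniformly on compact subsets of the open cube, and they bound the error of the learned factors by the square root of the uniform error~\cite[Theorem~4.1, Corollary~4.2]{DW}. Convexity of $g_M$ is left open. On the basis of sampled Hessians, they speculate that it holds with high probability for random data~\cite[Section~4.1]{DW}.

General results on kernel learning do not decide this question. The objective is convex when the kernel depends linearly on its parameters~\cite{Lanckriet,MP}, but~\eqref{eq:tsk} is only multi-affine. Cortes, Mohri and Rostamizadeh~\cite{CMR} study polynomial combinations of kernels and show that the optimum lies on the boundary of their feasible set, whereas optimal TSK factors can be interior. Ruan, Liu and Jordan~\cite{RLJ} describe stationary points of a population objective in which the inputs are rescaled. We know of no earlier convexity theorem for $g_M$ at scattered data in dimension $d\geq2$.

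We prove one for the objective $g_X$ of an arbitrary set $X$ of data sites. Theorem~\ref{thm:main} has the form
\[
\nabla^2\log g_X(\Sg)\succeq(1-\rho)\diag(C_1^2,\dots,C_d^2)\qquad\text{whenever }\rho<1.
\]
The constants $C_k>0$ depend only on the univariate kernels. The number $\rho$ is an explicit function of $\Sg$ times a squared interpolation error $\eps_X$. When $X$ is the entire domain, $\rho=0$ and we recover the theorem of~\cite{DW} in a stronger form. For finite $X$ we deduce that low sublevel sets of $g_X$ are convex and that the minimizer is unique, provided no input is degenerate. For every $f\neq0$, all minimizers over the closed cube lie within $\mc O(\eps_X)$ of $\Sg^*$. The bound in~\cite{DW} is of order $\eps_X^{1/2}$ and concerns minimization over a compact subset of the open cube.

Some restriction on $\Sg$ is unavoidable. For the Laplace kernel and uniform samples in dimension $d\geq3$, the probability that $g_M$ is convex on $(0,1)^d$ tends to zero for every non-additive target. This includes the Sobol' g-function, the first benchmark in~\cite{DW}. For a class of smooth targets we locate the transition: with high probability, $g_M$ is convex on $\{\prod_k\Sigma_k>M^{-\gamma}\}$ if $\gamma<2$, and is not if $\gamma>2$.

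\subsubsection*{Structure of this work}
Section~\ref{sec:background} recalls the decomposition of TSK spaces. Section~\ref{sec:theory} proves the Hessian bound, and Section~\ref{sec:learning} draws its consequences for the learned factors. Section~\ref{sec:laplace} contains the counterexamples and the threshold.

\section{Background}\label{sec:background}
We write $[d]=\{1,\dots,d\}$, and $\bu$ denotes a subset of $[d]$. The domain $\D\subseteq\R$ has at least two points. As in~\cite[Theorem~3.4]{DW}, each $\kappa_k$ is a strictly positive definite kernel on $\D$ with $\kappa_k(x,x)=1$, and its RKHS is $\mc H_k$. The letters $c$ and $C$ without subscripts denote positive constants. They may depend on $d$, $f$, the kernels and parameters declared fixed, but not on $\Sg$ or the data sites.

\subsection{Total sensitivity kernels}
We use the splitting from the proof of~\cite[Theorem~3.4]{DW}. Put $C_k=1$ if $1\notin\mc H_k$, and $C_k=1-\|1\|_{\mc H_k}^{-2}$ otherwise. Then $0<C_k\leq1$, and $\bar\kappa_k=(\kappa_k-1+C_k)/C_k$ is a kernel whose RKHS contains no nonzero constant. Writing $p_k=C_k\Sigma_k$ throughout, we have
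\[
\kappa_\Sg=\sum_{\bu\subseteq[d]}\theta_\bu\prod_{k\in\bu}\bar\kappa_k,
\qquad
\theta_\bu=\prod_{k\in\bu}p_k\prod_{k\notin\bu}(1-p_k).
\]
Let $\mc H$, with norm $\|\cdot\|$, be the RKHS of $\prod_k(1+\bar\kappa_k)$. By the rules for sums and products of kernels~\cite{Aronszajn}, each $h\in\mc H$ has an orthogonal decomposition $h=\sum_\bu h_\bu$, with $h_\bu$ in the RKHS of $\prod_{k\in\bu}\bar\kappa_k$. For $\Sg\in[0,1]^d$, the RKHS $\mc H_\Sg$ of $\kappa_\Sg$ consists of those $h\in\mc H$ for which
\begin{equation}\label{eq:norm}
\|h\|_\Sg^2=\sum_{\bu\subseteq[d]}\frac{\|h_\bu\|^2}{\theta_\bu}
\end{equation}
is finite. Here $0/0=0$ and $a/0=\infty$ for $a>0$. Note that $\|h\|\leq\|h\|_\Sg$. For every $\bs p\in(0,1)^d$, formula~\eqref{eq:norm} defines an equivalent norm on $\mc H$.

\subsection{Minimum-norm interpolation}
Fix a target $0\neq f\in\mc H$. A \emph{design} is any set $X\subseteq\D^d$, finite or not. Let $\mc N$ be the closed subspace of functions in $\mc H$ that vanish on $X$, and define
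\[
g_X(\Sg)=\inf\big\{\|h\|_\Sg^2\colon h\in f+\mc N\big\}.
\]
Then $g_X\leq g$, with equality for $X=\D^d$. If $X$ has $M$ points and $\bs K_\Sg$ is invertible, then $g_X(\Sg)=g_M(\Sg)$.

The expression~\eqref{eq:norm} dominates $\|h\|^2$ and is sequentially lower semicontinuous in $(h,\Sg)$, with weak convergence in $h$. Hence $g_X$ attains its minimum on $[0,1]^d$.

\section{Theory of the finite-data objective}\label{sec:theory}
Changing the factors rescales the components of $f$. We therefore measure a design by how well it resolves the span of these components.

\begin{definition}
Let $\mc U=\{\bu\colon f_\bu\neq0\}$ and $\mc F=\operatorname{span}\{f_\bu\colon\bu\in\mc U\}$. With $P$ the orthogonal projection of $\mc H$ onto $\mc N$, put
\[
\eps_X=\max_{h\in\mc F,\ \|h\|=1}\|Ph\|^2,\qquad
\vartheta(\Sg)=\min_{\bu\in\mc U}\theta_\bu,\qquad
\beta=\min_{\bu\in\mc U}\|f_\bu\|^2.
\]
\end{definition}

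The function $Ph$ is the error of the minimum-norm interpolant of $h$ in $\mc H$. So $\eps_X\in[0,1]$ is a squared relative interpolation error, and it does not depend on $\Sg$.

\subsection{Interpolation error in the weighted norms}
Suppose $\vartheta(\Sg)>0$, so that $\mc F\subseteq\mc H_\Sg$. Let $P_\Sg$ be the orthogonal projection of $\mc H_\Sg$ onto $\mc N\cap\mc H_\Sg$. The minimum-norm interpolant of $f$ is $s=f-P_\Sg f$, and $g_X(\Sg)=\|s\|_\Sg^2$.

We call an operator \emph{diagonal} if it has the form $Ah=\sum_\bu a_\bu h_\bu$ with real $a_\bu$, and we write $|A|=\max_\bu|a_\bu|$. Diagonal operators are self-adjoint on $\mc H_\Sg$ and map $\mc F$ into itself. In the next lemma, this invariance makes the first error in~\eqref{eq:diag} quadratic in $\sigma$. The mechanism is the familiar duality argument behind improved error bounds for kernel interpolation, see for example~\cite{Schaback}.

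\begin{lemma}\label{lem:error}
Let $\Sg\in[0,1]^d$ satisfy $\vartheta(\Sg)>0$, and put $\sigma^2=\eps_X/\vartheta(\Sg)$. Then $\|P_\Sg h\|_\Sg\leq\sigma\|h\|_\Sg$ for all $h\in\mc F$. For every diagonal $A$,
\begin{equation}\label{eq:diag}
\big|\langle s,As\rangle_\Sg-\langle f,Af\rangle_\Sg\big|\leq3\sigma^2|A|\,g(\Sg),
\qquad
\|P_\Sg As\|_\Sg^2\leq4\sigma^2|A|^2g(\Sg).
\end{equation}
\end{lemma}
\begin{proof}
For $h\in\mc F$, the function $h^\Sg=\sum_{\bu\in\mc U}h_\bu/\theta_\bu$ lies in $\mc F$ and satisfies $\|h^\Sg\|^2\leq\|h\|_\Sg^2/\vartheta$. With $n=P_\Sg h\in\mc N$,
\[
\|n\|_\Sg^2=\langle h,n\rangle_\Sg=\langle h^\Sg,n\rangle=\langle Ph^\Sg,n\rangle\leq\sigma\|h\|_\Sg\|n\|_\Sg.
\]
This proves the first claim. Now let $r=P_\Sg f$. Then
\[
\langle s,As\rangle_\Sg-\langle f,Af\rangle_\Sg=-2\operatorname{Re}\langle P_\Sg Af,r\rangle_\Sg+\langle r,Ar\rangle_\Sg,
\qquad
P_\Sg As=P_\Sg Af-P_\Sg Ar.
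\]
Applying the first claim to $f$ and to $Af$ gives~\eqref{eq:diag}.
\end{proof}

\subsection{Strong log-convexity}
The share of the squared norm that involves the $k$th input is
\[
T_k(\Sg)=\frac1{g(\Sg)}\sum_{\bu\ni k}\frac{\|f_\bu\|^2}{\theta_\bu}.
\]
For $\bs p\in(0,1)^d$ we also define
\[
D_k=\frac{T_k}{p_k^2}+\frac{1-T_k}{(1-p_k)^2},\qquad
\ell_k=\frac1{\min(p_k,1-p_k)},\qquad
\chi(\Sg)=\sum_{k=1}^d\frac{\ell_k^2}{D_k}.
\]
These quantities do not depend on the design, and $1\leq D_k\leq\ell_k^2$.

\begin{theorem}\label{thm:main}
Let $X$ be any design. Let $\Sg\in[0,1]^d$ satisfy $\bs p\in(0,1)^d$, as every $\Sg\in(0,1)^d$ does. If
\[
\rho\coloneqq\frac{7\chi(\Sg)}{\vartheta(\Sg)}\,\eps_X<1,
\]
then $g_X$ is positive and smooth near $\Sg$, and
\[
\nabla^2\log g_X(\Sg)\succeq(1-\rho)\diag\big(C_k^2D_k\big)_{k=1}^d\succeq(1-\rho)\diag\big(C_k^2\big)_{k=1}^d.
\]
\end{theorem}
\begin{proof}
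Since $\chi\geq1$, we have $\sigma^2<1$, and so $g_X(\Sg)\geq(1-\sigma^2)g(\Sg)>0$.

\medskip\noindent\textbf{The second variation:}
Fix $\bs v\in\R^d$. Put $\xi_k^\bu=C_kv_k/p_k$ for $k\in\bu$, and $\xi_k^\bu=-C_kv_k/(1-p_k)$ for $k\notin\bu$. Then $\|h\|_{\Sg+t\bs v}^2=\langle h,A_th\rangle_\Sg$, where $A_t$ is diagonal with entries $\prod_k(1+t\xi_k^\bu)^{-1}$. Let $\Xi$ and $W$ be diagonal with entries $\sum_k\xi_k^\bu$ and $\sum_k(\xi_k^\bu)^2$. We have
\[
A_t=I-t\,\Xi+\tfrac12t^2(\Xi^2+W)+\mc O(t^3).
\]
Minimizing $\langle s+n,A_t(s+n)\rangle_\Sg$ over $n\in\mc N$ gives
\[
g_X(\Sg+t\bs v)=\langle s,A_ts\rangle_\Sg-\big\langle P_\Sg A_ts,\,(P_\Sg A_t|_{\mc N})^{-1}P_\Sg A_ts\big\rangle_\Sg.
\]
The right-hand side is a smooth function of $t\bs v$ near zero. Since $P_\Sg s=0$, we have $P_\Sg A_ts=-tP_\Sg\Xi s+\mc O(t^2)$. The derivatives in $t$ at zero are therefore
\[
g_X'=-\langle s,\Xi s\rangle_\Sg,\qquad
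g_X''=\|\Xi s\|_\Sg^2+\langle s,Ws\rangle_\Sg-2\|P_\Sg\Xi s\|_\Sg^2.
\]
As $s$ is orthogonal to $\mc N$ in $\mc H_\Sg$, Bessel's inequality yields $\|\Xi s\|_\Sg^2\geq\|P_\Sg\Xi s\|_\Sg^2+(g_X')^2/g_X$. Consequently,
\begin{equation}\label{eq:second}
g_X\cdot(\log g_X)''=g_X''-\frac{(g_X')^2}{g_X}\geq\langle s,Ws\rangle_\Sg-\|P_\Sg\Xi s\|_\Sg^2.
\end{equation}

\noindent\textbf{Replacing the interpolant by the target:}
Let $q=\sum_kC_k^2D_kv_k^2$. By the definition of $D_k$, we have $\langle f,Wf\rangle_\Sg=q\,g(\Sg)$. Both $|W|$ and $|\Xi|^2$ are at most $(\sum_kC_k|v_k|\ell_k)^2$, which is at most $\chi q$ by the Cauchy--Schwarz inequality. Inserting~\eqref{eq:diag} into~\eqref{eq:second} gives
\[
g_X\cdot(\log g_X)''\geq(1-7\sigma^2\chi)\,q\,g=(1-\rho)\,q\,g.
\]
The claim follows because $g\geq g_X$.
\end{proof}

For $X=\D^d$ we have $\rho=0$, and so $\nabla^2g\succeq g\,\nabla^2\log g\succeq\|f\|^2\diag(C_k^2)$. This contains~\cite[Theorem~3.4]{DW}. The constants $C_k^2$ are optimal, as $f=1$ and $\Sg\to\bs0$ show. For random data we obtain the speculated convexity on every compact subset of the open cube.

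\begin{corollary}\label{cor:compact}
Let the kernels be continuous, and let $X_M$ consist of the first $M$ points of an i.i.d.\ sequence whose law has support $\D^d$. Almost surely, for each $\eta\in(0,1/2)$ and all sufficiently large $M$, both $\log g_{X_M}$ and $g_{X_M}$ are strongly convex on $[\eta,1-\eta]^d$.
\end{corollary}
\begin{proof}
The sequence is almost surely dense, so the spaces $\mc N$ decrease to $\{0\}$. The projections $P$ then tend to zero strongly. Since $\mc F$ has finite dimension, $\eps_{X_M}\to0$. On $[\eta,1-\eta]^d$ we have $\rho\leq7d\,(\eta\min_kC_k)^{-d-2}\eps_{X_M}$. Once this is at most $1/2$, Theorem~\ref{thm:main} applies and $g_{X_M}\geq\|f\|^2/2$ there.
\end{proof}

\section{Weight learning on the closed cube}\label{sec:learning}
An optimizer is not confined to a compact subset of the open cube. The next lemma controls the objective everywhere.

\begin{lemma}\label{lem:growth}
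If $\eps_X\leq\sqrt\beta/(2\|f\|)$, then for all $\Sg\in[0,1]^d$,
\[
g_X(\Sg)\geq\frac{\beta}{8(\vartheta(\Sg)+\eps_X)}.
\]
\end{lemma}
\begin{proof}
Choose $\bu\in\mc U$ with $\theta_\bu=\vartheta$, and put $\phi=f_\bu-Pf_\bu$. Let $h\in f+\mc N$ with $\|h\|_\Sg<\infty$. Since $\phi$ is orthogonal to $\mc N$ in $\mc H$,
\[
|\langle\phi,h\rangle|=|\langle\phi,f\rangle|=\big|\|f_\bu\|^2-\langle Pf_\bu,Pf\rangle\big|\geq\|f_\bu\|^2-\eps_X\|f_\bu\|\|f\|\geq\tfrac12\|f_\bu\|^2.
\]
On the other hand,
\[
|\langle\phi,h\rangle|\leq\|f_\bu\|\|h_\bu\|+\|Pf_\bu\|\|h\|\leq\|f_\bu\|\big(\sqrt\vartheta+\sqrt{\eps_X}\big)\|h\|_\Sg.
\]
Comparing the two bounds proves the lemma.
\end{proof}

\subsection{Uniqueness of the learned factors}
We call the input $k$ \emph{absent} if it lies in no $\bu\in\mc U$, which means that $f$ does not depend on $x_k$. We call it \emph{saturated} if $C_k=1$ and it lies in every $\bu\in\mc U$. These are the two degenerate cases, and all other inputs are \emph{regular}. A regular input has $p_k\geq\vartheta$. It also has $1-p_k\geq\vartheta$ if $C_k=1$, and $1-p_k\geq1-C_k>0$ otherwise. Thus
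\begin{equation}\label{eq:regular}
\min(p_k,1-p_k)\geq c\,\vartheta(\Sg)\qquad\text{for regular }k.
\end{equation}

\begin{theorem}\label{thm:sublevel}
Suppose that all inputs are regular. There is $c>0$ such that, whenever $\eps_X\leq c$ and $0<L<\infty$ satisfies $L^2\eps_X\leq c$, the set
\[
\{\Sg\in[0,1]^d\colon g_X(\Sg)\leq L\}
\]
is convex and $\nabla^2\log g_X\succeq\frac12\diag(C_k^2)$ on it. The condition $L^2\eps_X\leq c$ can be replaced by $L\eps_X\leq c$ if all $2^d$ components of $f$ are nonzero, or if $f_{[d]}\neq0$ and all $C_k<1$.
\end{theorem}
\begin{proof}
We may assume that the set is not empty. For small $c$, Lemma~\ref{lem:growth} gives $L\geq\beta/16$, so either condition implies $\eps_X\leq\beta/(16L)$. By the same lemma, the set is contained in
\[
\Omega=\{\Sg\in[0,1]^d\colon\vartheta(\Sg)\geq\beta/(16L)\}.
\]
Each $\theta_\bu$ is log-concave, so $\Omega$ is convex. By~\eqref{eq:regular}, $\bs p\in(0,1)^d$ on $\Omega$. In view of Theorem~\ref{thm:main}, it remains to show that $\rho\leq1/2$ on $\Omega$.

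If $p_k\leq1/2$, then $\ell_k^2/D_k\leq1/T_k$, and regularity gives $T_k\geq\beta/g\geq\beta\vartheta/\|f\|^2$. If $p_k>1/2$ and $C_k=1$, the same holds with $1-T_k$ in place of $T_k$. If $p_k>1/2$ and $C_k<1$, then $\ell_k^2/D_k\leq(1-C_k)^{-2}$. Hence $\chi\leq C/\vartheta$, and $\rho\leq CL^2\eps_X$ on $\Omega$.

In the two special cases $\chi$ is bounded, so that $\rho\leq CL\eps_X$. Suppose first that all components are nonzero and $p_k\leq1/2$. Then $\theta_{\bu\cup\{k\}}\leq\theta_\bu$ for all $\bu$, which gives $T_k\geq\beta(1-T_k)/\|f\|^2$. The case $p_k>1/2$ is symmetric. Suppose next that $f_{[d]}\neq0$ and all $C_k<1$. Then $\theta_\bu\geq\theta_{[d]}\prod_l(1-C_l)$ for all $\bu$, which gives $T_k\geq\beta\prod_l(1-C_l)/\|f\|^2$.
\end{proof}

Fix an initialization $\Sg^{(0)}\in(0,1)^d$ and take $L=g(\Sg^{(0)})$. For small $\eps_X$, the theorem shows that $g_X$ has exactly one minimizer on $[0,1]^d$. Any method that starts at $\Sg^{(0)}$ and never increases the objective stays in a convex set on which $\log g_X$ is strongly convex. The minimizer is the only stationary point in that set.

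\subsection{Accuracy of the learned factors}
The next result allows degenerate inputs, and with them optimal factors on the boundary.

\begin{theorem}\label{thm:rate}
For every $0\neq f\in\mc H$, the function $g$ has a unique minimizer $\Sg^*$ on $[0,1]^d$. For every design $X$ and every minimizer $\hat\Sg$ of $g_X$ on $[0,1]^d$,
\[
|\hat\Sg-\Sg^*|\leq C\eps_X.
\]
\end{theorem}
\begin{proof}
Let $R$ be the set of regular inputs. By~\eqref{eq:norm},
\[
g(\Sg)=g^R(\bs p_R)\prod_{k\text{ absent}}\frac1{1-p_k}\prod_{k\text{ saturated}}\frac1{p_k}.
\]
On $\prod_{k\in R}[0,C_k]$, the function $g^R$ is finite exactly when $\bs p_R\in(0,1)^R$. There its logarithm has Hessian at least $I$ in the variables $p_k$, by Theorem~\ref{thm:main} for the design $\D^d$. So the minimizer is unique, with $p_k^*=0$ for absent inputs and $p_k^*=1$ for saturated ones. Differentiation gives
\[
\frac{\partial\log g^R}{\partial p_k}=\frac{p_k-T_k}{p_k(1-p_k)},\qquad k\in R.
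\]

\noindent\textbf{Comparison of the shares:}
Since the cube is bounded, we may assume that $\eps_X$ is small. From $g_X(\hat\Sg)\leq g(\Sg^*)$ and Lemma~\ref{lem:growth} we get $\vartheta(\hat\Sg)\geq c$. Let $s$ be the interpolant at $\hat\Sg$. Write $T_k=T_k(\hat\Sg)$, and let $\hat T_k$ be the same share with $s$ in place of $f$. We apply~\eqref{eq:diag} to the identity and to the projection onto the components with $k\in\bu$. This gives
\begin{equation}\label{eq:shares}
|\hat T_k-T_k|\leq C\eps_X.
\end{equation}

\noindent\textbf{Optimality conditions:}
For all $\Sg\in[0,1]^d$ we have $\|s\|_\Sg^2\geq g_X(\Sg)\geq\|s\|_{\hat\Sg}^2$. Thus $\hat\Sg$ also minimizes $\Sg\mapsto\log\|s\|_\Sg^2$ with $s$ held fixed. If $0<\hat p_k<1$, the derivative of this function in $p_k$ at $\hat\Sg$ is $(\hat p_k-\hat T_k)/(\hat p_k(1-\hat p_k))$.

For an absent input, $T_k=0$, and $\hat p_k<1$ because $\vartheta(\hat\Sg)>0$. Either $\hat p_k=0$ or the derivative is nonpositive. In both cases $\hat p_k\leq\hat T_k\leq C\eps_X$. Symmetrically, $1-\hat p_k\leq C\eps_X$ for a saturated input. For the regular inputs we have
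\[
\sum_{k\in R}\frac{\hat p_k-\hat T_k}{\hat p_k(1-\hat p_k)}(\hat p_k-p_k^*)\leq0,
\qquad
\sum_{k\in R}\frac{\hat p_k-T_k}{\hat p_k(1-\hat p_k)}(\hat p_k-p_k^*)\geq|\hat{\bs p}_R-\bs p_R^*|^2.
\]
The first inequality is the optimality of $\hat\Sg$. The second follows from the strong convexity of $\log g^R$ and the optimality of $\bs p_R^*$. Subtracting them and using~\eqref{eq:regular} and~\eqref{eq:shares} yields $|\hat{\bs p}_R-\bs p_R^*|\leq C\eps_X$.
\end{proof}

The bound in~\cite[Corollary~4.2]{DW} is a multiple of $\sqrt{e_X}$, where $e_X=\sup_{[\eta,1-\eta]^d}(g-g_X)$. The next proposition shows that Theorem~\ref{thm:rate} replaces $\sqrt{e_X}$ by $e_X$, and that no higher power is possible.

\begin{proposition}
For fixed $\eta\in(0,1/2)$ we have $c\,e_X\leq\eps_X\leq C\,e_X$. There are a kernel, a target and finite designs with $0<\eps_X\to0$ for which $|\hat\Sg-\Sg^*|\geq c\,\eps_X$.
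\end{proposition}
\begin{proof}
Lemma~\ref{lem:error} gives $g-g_X=\|P_\Sg f\|_\Sg^2\leq g\,\eps_X/\vartheta$, so $e_X\leq C\eps_X$. Conversely, let $\Sg\in\{\eta,1-\eta\}^d$ and $n=Pf^\Sg$, where $f^\Sg=\sum_\bu f_\bu/\theta_\bu$. Then
\[
\|n\|^2=\langle f^\Sg,n\rangle=\langle P_\Sg f,n\rangle_\Sg\leq C\sqrt{e_X}\,\|n\|.
\]
These $2^d$ functions $f^\Sg$ span $\mc F$, because the matrix $(1/\theta_\bu(\Sg))_{\Sg,\bu}$ is a Kronecker product of invertible $2\times2$ matrices. Hence $\eps_X\leq Ce_X$.

For the example, let $d=1$, $\D=[0,1]$ and $\kappa_1(x,y)=1-|x-y|$. Since $1=\kappa_1(\cdot,0)+\kappa_1(\cdot,1)$, we have $C_1=1/2$ and $h_\emptyset=(h(0)+h(1))/2$. Take $f$ that is not piecewise linear, with $\|f_\emptyset\|=2$ and $\|f_{\{1\}}\|=1$. Let $X$ run through the dyadic grids, including $0$ and $1$. The interpolants are piecewise linear, so $0<\eps_X\to0$. Every $h\in\mc N$ has $h_\emptyset=0$. Therefore $g_X=4/(1-p_1)+(1-\eps_X)/p_1$, and
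\[
\hat\Sigma_1=\frac{2\sqrt{1-\eps_X}}{2+\sqrt{1-\eps_X}}=\Sigma_1^*-\frac29\eps_X+\mc O(\eps_X^2).\qedhere
\]
\end{proof}

\section{Case study: the Laplace kernel with random data}\label{sec:laplace}
In this section $d\geq2$, $\D=[0,1]$, $\kappa_k(x,y)=\e^{-|x-y|}$, and all functions are real. The sites $\x^1,\dots,\x^M$ are i.i.d.\ uniform on $[0,1]^d$. Limits of random quantities are in probability as $M\to\infty$, and ``with high probability'' means with probability tending to one. We write $\|\cdot\|_2$ for $L_2$ norms.

The space $\mc H_k$ is the Sobolev space $H^1(0,1)$. Integration by parts verifies the reproducing property for the norm
\begin{equation}\label{eq:sobolev}
\|h\|_{\mc H_k}^2=\frac12\int_0^1(h^2+h'^2)\dd x+\frac12\big(h(0)^2+h(1)^2\big).
\end{equation}
In particular $C_k=1/3$. The cosines form an orthogonal basis of $H^1(0,1)$. Taking tensor products, we obtain
\begin{equation}\label{eq:cosine}
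\|h\|^2\asymp\sum_{\bs l\in\N_0^d}\langle\bs l\rangle^2\,\hat h_{\bs l}^2,\qquad\langle\bs l\rangle=\prod_{k=1}^d(1+l_k),
\end{equation}
where $\hat h_{\bs l}$ are the coefficients in the $L_2$-orthonormal cosine basis. This basis is uniformly bounded. Let $\mc G_\bu$, with norm $|\cdot|_\bu$, be the RKHS of $\prod_{k\in\bu}\kappa_k$. It consists of the functions in $\mc H$ that depend only on $\x_\bu$, and on it $\|h\|_\infty\leq|h|_\bu\asymp\|h\|$.

The counterexamples lie near the vertex $\Sg=(0,\dots,0,1)$. There the kernel sees only the last input and has to fit the effect of the other inputs as if it were noise. Interpolation of noise by the Laplace kernel is studied in~\cite{RZ}. Our argument needs the leading constant of its cost.

\subsection{Sums over random gaps}
Write $\x=(\w,z)$ with $z=x_d$, and put $Qh=h-\int h\dd\w$. Order the sites so that $z^1<\dots<z^M$, and let $\Delta_i=z^{i+1}-z^i$ for $1\leq i<M$. The $\w^i$ remain i.i.d.\ uniform and independent of the $z^i$. Each $\Delta_i$ has a density bounded by $M$.

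Let $\bs K=(\e^{-|z^i-z^j|})_{i,j}$, and let $\mc E(h)=\bs h_M^\top\bs K^{-1}\bs h_M$ with $\bs h_M=(h(\x^i))_i$. This is the least value of~\eqref{eq:sobolev} among functions of $z$ that take the value $h(\x^i)$ at each $z^i$. The Cauchy--Schwarz inequality on each gap bounds it from below. The piecewise linear interpolant, continued by constants, bounds it from above. Together they give
\begin{equation}\label{eq:energy}
0\leq\mc E(h)-\sum_i\frac{(h(\x^{i+1})-h(\x^i))^2}{2\Delta_i}\leq\frac32\|h\|_\infty^2.
\end{equation}
The weights $1/\Delta_i$ have heavy tails, so we truncate them. For $0<a\leq1$, define
\begin{gather*}
N=M^2\log M,\qquad\omega_i^a=\frac1N\min\big(\Delta_i^{-1},M^{1+a}\big),\\
\mc D_a(h)=\frac12\sum_i\omega_i^a\big(h(\x^{i+1})-h(\x^i)\big)^2,\qquad
\mc V_a(h)=\sum_i\omega_i^a\|Qh(\cdot,z^i)\|_2^2.
\end{gather*}

\begin{lemma}\label{lem:lln}
Let $0<a\leq1$, and let $\varphi$ and $h$ be continuous on $[0,1]$ and $[0,1]^d$, respectively. Then
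\[
\sum_i\omega_i^a\varphi(z^i)\to a\int_0^1\varphi\dd z,\qquad
\frac1N\sum_i\frac1{\Delta_i}\to1,\qquad
\frac{\mc E(h)}N\to\|Qh\|_2^2.
\]
\end{lemma}
\begin{proof}
We may write $\Delta_i=E_i/(E_0+\dots+E_M)$ with independent standard exponential variables $E_i$, see~\cite{Pyke}. Put $Y_i=\min(1/E_i,M^a)$. The ratio of $\omega_i^a$ to $Y_i/(M\log M)$ tends to one uniformly in $i$, and $\max_i|z^i-i/M|\to0$. Moreover, $\E Y_i=a\log M+\mc O(1)$ and $\E Y_i^2\leq2M^a$. Chebyshev's inequality for $\sum_iY_i\varphi(i/M)$ and $\sum_iY_i$ gives the first limit.

Fix $\delta\in(0,1)$. With probability at least $1-\delta$, no gap is shorter than $\delta M^{-2}$. The sum of $1/\Delta_i$ over the gaps in $[\delta M^{-2},M^{-2}]$ has mean at most $M^2\log(1/\delta)=o(N)$. Hence $\sum_i(1/(N\Delta_i)-\omega_i^1)\to0$. This proves the second limit, and by~\eqref{eq:energy} it gives $\mc E(h)/N-\mc D_1(h)\to0$.

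Now condition on the $z^i$. By uniform continuity, the mean of $\mc D_1(h)$ differs from $\mc V_1(h)$ by a quantity that tends to zero. Summands that are not adjacent are independent, so the variance is at most a multiple of $\sum_i(\omega_i^1)^2\leq\sum_i\omega_i^1/\log M\to0$. Finally, $\mc V_1(h)\to\|Qh\|_2^2$ by the first limit.
\end{proof}

We also need a version that is uniform in $h$. Its proof uses concentration of a normalized Gram operator, a standard tool in the analysis of least squares~\cite{CDV,KU}. We use the matrix Bernstein inequality~\cite[Theorem~1.4]{Tropp}. If $\bs Z_i$ are independent, centered, symmetric $n\times n$ matrices with $\|\bs Z_i\|\leq R$ and $\|\sum_i\E\bs Z_i^2\|\leq v$, then
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big\|\sum_i\bs Z_i\Big\|\geq t\Big)\leq2n\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).
\end{equation}

\begin{lemma}\label{lem:uniform}
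Fix $0<a<1$, $0<b<2(1-a)$ and $\delta>0$. Put $\|h\|_*^2=\mc V_a(h)+M^{-b}\|h\|^2$. With high probability, every $h\in\mc H$ satisfies
\[
\|Qh\|_2^2\leq C(\log M)^3\|h\|_*^2,\qquad
|\mc D_a(h)-\mc V_a(h)|\leq\delta\|h\|_*^2.
\]
\end{lemma}
\begin{proof}
With high probability, $\sum_i\omega_i^a\leq2$ and the $z^i$ cut $[0,1]$ into pieces of length at most $\bar\Delta=2(\log M)/M$. We condition on such $z^i$ and take $M$ large.

\medskip\noindent\textbf{Bounds in $L_2$ and $L_\infty$:}
Partition $[0,1]$ into intervals $J_i\ni z^i$, $1\leq i<M$, of length at most $2\bar\Delta$. The $L_2$-valued function $F(z)=Qh(\cdot,z)$ satisfies
\[
\int_{J_i}\|F\|_2^2\dd z\leq2|J_i|\,\|F(z^i)\|_2^2+2|J_i|^2\int_{J_i}\|F'\|_2^2\dd z.
\]
Since $\omega_i^a\geq1/(N\bar\Delta)$, we have $|J_i|\leq8(\log M)^3\omega_i^a$. Also $\bar\Delta^2\leq M^{-b}$. Summing over $i$ proves the first claim.

Choose $q\in(1/2,1]$ with $bq<1-a$. From $1+x\geq x^q$ we get $\sum_{\bs l}(1+M^{-b}\langle\bs l\rangle^2)^{-1}\leq CM^{bq}$. The operator $Q$ only deletes cosine coefficients. So the Cauchy--Schwarz inequality and~\eqref{eq:cosine} give
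\[
\|Qh\|_\infty^2\leq CM^{bq}\big(\|Qh\|_2^2+M^{-b}\|h\|^2\big).
\]
As $\omega_i^a\leq M^{a-1}$, there is a fixed $\nu>0$ such that
\begin{equation}\label{eq:leverage}
2\omega_i^a\|Qh\|_\infty^2\leq M^{-\nu}\|h\|_*^2\qquad\text{for all $i$ and $h$.}
\end{equation}

\noindent\textbf{Concentration:}
Consider the quadratic form
\[
\widetilde{\mc D}(h)=\frac12\sum_i\omega_i^a\big(h(\w^{i+1},z^i)-h(\w^i,z^i)\big)^2.
\]
Its mean is $\mc V_a(h)\leq\|h\|_*^2$. Restrict it to the space $\mc P$ of cosine polynomials with $\max_kl_k<M^3$, and represent the summands as matrices in a $\|\cdot\|_*$-orthonormal basis. By~\eqref{eq:leverage}, each lies between $0$ and $M^{-\nu}I$. The summands with even $i$ are independent, as are those with odd $i$. After centering, we apply~\eqref{eq:bernstein} to each family with $n=M^{3d}$ and $R=v=M^{-\nu}$. Outside an event of probability at most $4M^{3d}\exp(-cM^{\nu/3})$,
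\begin{equation}\label{eq:poly}
|\widetilde{\mc D}(h)-\mc V_a(h)|\leq M^{-\nu/3}\|h\|_*^2\qquad\text{for all }h\in\mc P.
\end{equation}

\noindent\textbf{Removing the two approximations:}
Let $h^\circ\in\mc P$ be the truncated cosine series of $h\in\mc H$. By~\eqref{eq:cosine}, $\|h^\circ\|\leq C\|h\|$ and $\|h-h^\circ\|_\infty\leq CM^{-3/2}\|h\|$. Replacing $h$ by $h^\circ$ thus changes the seminorms $\widetilde{\mc D}^{1/2}$ and $\mc V_a^{1/2}$ by at most $CM^{-3/2}\|h\|$. Next, view $h$ as an $H^1$ function of $z$ with values in $\mc G_{[d-1]}$. Then
\[
\big|\mc D_a(h)^{1/2}-\widetilde{\mc D}(h)^{1/2}\big|^2
\leq\sum_i\frac{(h(\w^{i+1},z^{i+1})-h(\w^{i+1},z^i))^2}{2N\Delta_i}
\leq\frac1{2N}\int_0^1|\partial_zh(\cdot,z)|_{[d-1]}^2\dd z\leq\frac CN\|h\|^2.
\]
Since $b<2$, each of these changes in the seminorms is $o(1)\|h\|_*$, uniformly in $h$. Also $\|h^\circ\|_*\leq C\|h\|_*$. Applying~\eqref{eq:poly} to $h^\circ$ proves the second claim.
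\end{proof}

\subsection{Failure of convexity}
A function is \emph{additive} if it is a sum of univariate functions. The idea of the next proof is to raise $m\geq2$ factors together from zero to $t$. Their joint interaction receives the weight $t^m$. On the scale at which this interaction begins to help, the objective starts out flat and then decreases, which a convex function cannot do.

\begin{theorem}\label{thm:nonconvex}
Let $d\geq3$, and suppose that $f\in\mc H$ is not additive. With high probability, $g_M$ is not convex on $(0,1)^d$.
\end{theorem}
\begin{proof}
Some term of order at least two in the classical $L_2$ ANOVA decomposition of $f$ is nonzero. After relabeling the inputs, its index is $S$ or $S\cup\{d\}$, where $S=[m]$ and $2\leq m\leq d-1$. For each fixed $z$, take the $L_2$ ANOVA decomposition of $f$ in the variable $\w$, and denote its terms by $\phi^\bu(\w_\bu,z)$. Each $\phi^\bu$ is a part of the cosine series of $f$, so it belongs to $\mc G_{\bu\cup\{d\}}$. By the choice of $S$, we have $\phi^S\neq0$.

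Let $\Pi$ be the $L_2$-orthogonal projection in the variable $\w$ that removes the terms with $\bu\subsetneq S$. Put $B=\|\Pi f\|_2^2$. For $0<\tau\leq1$, define
\[
t=\tau N^{-1/m},\qquad
\Sg(\tau)=(\underbrace{t,\dots,t}_m,0,\dots,0,1),\qquad
G(\tau)=\frac{g_M(\Sg(\tau))}N.
\]
The kernel at $\Sg(\tau)$ is $\sum_{\bu\subseteq S}t^{|\bu|}(1-t)^{m-|\bu|}\kappa_d\prod_{k\in\bu}\kappa_k$. By the rule for sums of kernels~\cite{Aronszajn}, $G(\tau)$ equals, up to a factor $1+\mc O(t)$,
\begin{equation}\label{eq:variational}
\min_{(\psi^\bu)}\ \sum_{\emptyset\neq\bu\subseteq S}\frac{|\psi^\bu|_{\bu\cup\{d\}}^2}{Nt^{|\bu|}}
+\frac1N\,\mc E\Big(f-\sum_{\emptyset\neq\bu\subseteq S}\psi^\bu\Big),\qquad\psi^\bu\in\mc G_{\bu\cup\{d\}}.
\end{equation}
We claim that for fixed $\tau$ and fixed $\alpha\in\R$,
\begin{equation}\label{eq:sandwich}
\frac B{m+\tau^m}-o(1)\leq G(\tau)\leq\frac{\alpha^2|\phi^S|_{S\cup\{d\}}^2}{\tau^m}+\frac1m\|\Pi f-\alpha\phi^S\|_2^2+o(1),
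\end{equation}
where $o(1)$ tends to zero in probability. To prove this, fix $0<a<1/m<a'<1$ and $2-2/m<b<2-2a$.

\medskip\noindent\textbf{The upper bound:}
Start with $\psi^S=\alpha\phi^S$, and $\psi^\bu=\phi^\bu$ for $\emptyset\neq\bu\subsetneq S$. In~\eqref{eq:variational}, the cost of $\psi^S$ is the first term on the right of~\eqref{eq:sandwich}, and the other $\psi^\bu$ cost $o(1)$. The residual $r=f-\sum\psi^\bu$ is a fixed function with $Qr=\Pi f-\alpha\phi^S$. We now correct $\psi^{\{1\}}$ so that the residual vanishes at the endpoints of the shortest gaps.

Let $\mc I$ index the endpoints of the gaps shorter than $M^{-1-a'}$. Put $\mu=(a'-1/m)/4$ and $n=M^{1-a'+\mu}$. Since $\E|\mc I|\leq2M^{1-a'}$, we have $|\mc I|\leq n$ with high probability. Define
\[
\varrho_i=\min\Big(\frac{M^{-\mu}}n,\ \frac12\min_{j\in\mc I\setminus\{i\}}|x_1^i-x_1^j|\Big),\qquad
\zeta(\x)=\sum_{i\in\mc I}r(\x^i)\Big(1-\frac{|x_1-x_1^i|}{\varrho_i}\Big)_+.
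\]
These tents do not overlap. So $\zeta(\x^i)=r(\x^i)$ for $i\in\mc I$, $\|\zeta\|_\infty\leq\|r\|_\infty$, and $\|\zeta\|_2^2\leq2M^{-\mu}\|r\|_\infty^2$.

Given the $z^i$, the numbers $x_1^i$ with $i\in\mc I$ are independent and uniform. With high probability all their distances exceed $M^{-3}$. The sum of the reciprocals of the distances that exceed $M^{-3}$ has mean at most $6n^2\log M$. By Markov's inequality, with high probability,
\[
\|\zeta\|^2\leq C\Big(1+\sum_{i\in\mc I}\varrho_i^{-1}\Big)\leq Cn^2M^\mu=CM^{2-2/m-5\mu}.
\]
This is both $o(Nt)$ and $o(M^b)$. In particular, $\psi^{\{1\}}+\zeta$ still costs $o(1)$ in~\eqref{eq:variational}.

For the new residual $r-\zeta$, the short gaps contribute nothing to the sum in~\eqref{eq:energy}. Hence
\[
\frac{\mc E(r-\zeta)}N\leq\mc D_{a'}(r-\zeta)+o(1)
\leq\mc D_a(r-\zeta)+8\|r\|_\infty^2\sum_i(\omega_i^{a'}-\omega_i^a)+o(1).
\]
Since $\zeta$ does not depend on $z$, we have $\mc V_a(\zeta)\leq\|\zeta\|_2^2\sum_i\omega_i^a\to0$. By Lemmas~\ref{lem:lln} and~\ref{lem:uniform}, the right-hand side tends to $a\|Qr\|_2^2+8(a'-a)\|r\|_\infty^2$. Letting $a$ and $a'$ approach $1/m$ proves the upper bound.

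\medskip\noindent\textbf{The lower bound:}
Now let $(\psi^\bu)$ minimize~\eqref{eq:variational}, and let $r$ be its residual. By the upper bound, the minimum is bounded by a constant with high probability. Then $y=|\psi^S|_{S\cup\{d\}}$ is bounded, and $\|r\|^2\leq CN^{1-1/m}=o(M^b)$. By~\eqref{eq:energy} and Lemma~\ref{lem:uniform}, for every fixed $\delta\in(0,1)$,
\[
\mc E(r)/N\geq\mc D_a(r)\geq(1-\delta)\mc V_a(r)-o(1).
\]
The projection $\Pi$ annihilates functions of $z$ alone and every $\psi^\bu$ with $\bu\subsetneq S$. For each $z$, therefore,
\[
\|Qr(\cdot,z)\|_2\geq\|\Pi(f-\psi^S)(\cdot,z)\|_2\geq\|\Pi f(\cdot,z)\|_2-y.
\]
Minkowski's inequality and Lemma~\ref{lem:lln} give $\mc V_a(r)\geq a(\sqrt B-y)_+^2-o(1)$. It follows that
\[
G(\tau)\geq\min_{y\geq0}\Big(\frac{y^2}{\tau^m}+(1-\delta)a(\sqrt B-y)_+^2\Big)-o(1)
=\frac B{((1-\delta)a)^{-1}+\tau^m}-o(1).
\]
Letting $\delta\to0$ and $a\to1/m$ completes the proof of~\eqref{eq:sandwich}.

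\medskip\noindent\textbf{Three collinear points:}
The $L_2$ inner product of $\Pi f$ and $\phi^S$ is $\|\phi^S\|_2^2>0$. So a small $\alpha>0$ in~\eqref{eq:sandwich} gives $G(1)\leq B/m-c_0+o(1)$ for some $c_0>0$. Since $m\geq2$, we can fix $\tau\in(0,1)$ with $B\tau^m/m^2<c_0\tau/2$. The choice $\alpha=0$ gives $G(\tau/2)\leq B/m+o(1)$.

Write $\tau=(1-\lambda)\tau/2+\lambda$, where $\tau/2\leq\lambda<1$. Then
\[
(1-\lambda)G(\tau/2)+\lambda G(1)\leq\frac Bm-\frac{c_0\tau}2+o(1),
\qquad
G(\tau)\geq\frac Bm-\frac{B\tau^m}{m^2}-o(1).
\]
With high probability, convexity fails strictly at the points $\Sg(\tau/2)$, $\Sg(\tau)$ and $\Sg(1)$. Their kernel matrices dominate $(1-t)^m\bs K$ and are almost surely invertible. Thus $g_M$ is continuous at these points, and the failure persists after a small common translation into $(0,1)^d$.
\end{proof}

The Sobol' g-function $\prod_k(|4x_k-2|+a_k)/(1+a_k)$ with $a_k\geq0$ lies in $\mc H$ and is not additive, so the theorem applies to it. This is consistent with the positive definite Hessians reported in~\cite{DW}. By Corollary~\ref{cor:compact}, the set where the Hessian is not positive definite has volume tending to zero, so randomly drawn factors will rarely meet it.

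In dimension two there is no room for the construction above, but convexity still fails.

\begin{proposition}\label{prop:two}
Let $d=2$ and $f(\x)=x_1+x_2$. With high probability, $g_M$ is not convex on $(0,1)^2$.
\end{proposition}
\begin{proof}
At $\Sg=(0,1)$ the kernel matrix is $\bs K$, so $g_M$ is smooth near this point. It suffices to show that its Hessian $\bs H$ there has negative determinant. With $\bs\alpha=\bs K^{-1}\bs f_M$,
\[
H_{kl}=2(\partial_k\bs K_\Sg\,\bs\alpha)^\top\bs K^{-1}(\partial_l\bs K_\Sg\,\bs\alpha)-\bs\alpha^\top(\partial_k\partial_l\bs K_\Sg)\bs\alpha.
\]
At this point $\partial_1\kappa_\Sg=(\kappa_1-1)\kappa_2$, $\partial_2\kappa_\Sg=\kappa_2-1$ and $\partial_1\partial_2\kappa_\Sg=(\kappa_1-1)(\kappa_2-1)$. The pure second derivatives vanish.

Let $\phi=Qf=x_1-\frac12$. By Lemma~\ref{lem:lln} and polarization, $N^{-1}\sum_i\alpha_ih(\x^i)\to\int\phi h\dd\x$ for each continuous $h$. With high probability, $\mc E(h)\leq3N\|h\|_\infty^2$ for all $h$, so the convergence is uniform on compact subsets of $C([0,1]^2)$. Hence $N^{-1}\partial_1\bs K_\Sg\,\bs\alpha$ is the data vector of a function that converges uniformly to $A(x_1)E(x_2)$, where
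\[
A(x)=\int_0^1\e^{-|x-y|}\phi(y)\dd y=2\phi(x)-3\e^{-1/2}\sinh\phi(x),\qquad
E(x)=\int_0^1\e^{-|x-y|}\dd y=2-\e^{-x}-\e^{x-1}.
\]
In the same way, $N^{-2}\bs\alpha^\top(\partial_1\partial_2\bs K_\Sg)\bs\alpha\to(\int A\phi)(\int E-1)$.

Next, $\partial_2\bs K_\Sg\,\bs\alpha=\bs f_M-(\bs1^\top\bs\alpha)\bs1$. The vector $\bs K^{-1}\bs1$ has the entries $\frac12(\tanh(\Delta_{i-1}/2)+\tanh(\Delta_i/2))$, with $\Delta_0=\Delta_M=\infty$. One reads them off from the jumps in the derivative of the interpolant of $1$. They are positive with sum $\mc E(1)\leq3/2$, so $|\bs1^\top\bs\alpha|\leq3$.

Since $\int A=0$ and $\int E=2/\e$, Lemma~\ref{lem:lln} now gives
\[
\frac{H_{11}}{N^3}\to2\|A\|_2^2\|E\|_2^2,\qquad
\frac{H_{22}}N\to2\|\phi\|_2^2,\qquad
\frac{H_{12}}{N^2}\to\Big(1+\frac2\e\Big)\int_0^1A\phi\dd x.
\]
From $1\leq(\sinh\phi)/\phi\leq2\sinh\frac12$ we get $0.1\leq A/\phi\leq0.2$. Integrating $(A-0.1\phi)(0.2\phi-A)\geq0$ yields $0.3\int A\phi\geq\|A\|_2^2+0.02\|\phi\|_2^2$, and so $\int A\phi\geq0.94\|A\|_2\|\phi\|_2$. Also $\|E\|_2\leq2-2\e^{-1/2}<0.79$. Because $0.94(1+2/\e)>2\cdot0.79$, the limit of $N^{-4}\det\bs H$ is negative.
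\end{proof}

\subsection{The threshold}
For the following targets, Theorems~\ref{thm:main} and~\ref{thm:nonconvex} meet at the same exponent.

\begin{corollary}\label{cor:threshold}
Let $d\geq3$ and $f(\x)=\prod_k\varphi(x_k)$, where $0\neq\varphi\in C_c^2(0,1)$ and $\int\varphi=0$. For fixed $\gamma>0$, consider the convex set
\[
\Omega_\gamma=\Big\{\Sg\in(0,1)^d\colon\prod_{k=1}^d\Sigma_k>M^{-\gamma}\Big\}.
\]
If $\gamma<2$, then $\log g_M$ is strongly convex on $\Omega_\gamma$ with high probability. If $\gamma>2$, then $g_M$ is not convex on $\Omega_\gamma$ with high probability.
\end{corollary}
\begin{proof}
By~\eqref{eq:sobolev}, $\varphi$ is orthogonal to the constants in $\mc H_k$. Hence $f=f_{[d]}$, $\vartheta=3^{-d}\prod_k\Sigma_k$ and $\chi=d$. For $h\in\mc H$, integration by parts gives
\[
\langle f,h\rangle=3^{-d}\langle f,h\rangle_{(1,\dots,1)}=6^{-d}\int h(\x)\prod_{k=1}^d(\varphi-\varphi'')(x_k)\dd\x.
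\]
Since $\varphi-\varphi''$ has mean zero, $|\langle f,h\rangle|\leq C\|Qh\|_2$.

Fix $0<b<2$, and apply Lemma~\ref{lem:uniform} with small $a$ and $\delta=1/2$. For $h\in\mc N$ we have $\mc D_a(h)=0$, which forces $\mc V_a(h)\leq M^{-b}\|h\|^2$. So $\|Qh\|_2^2\leq CM^{-b}(\log M)^3\|h\|^2$ on $\mc N$. Therefore, with high probability,
\begin{equation}\label{eq:epsrate}
\eps_X\leq CM^{-b}(\log M)^3.
\end{equation}
If $\gamma<2$, choose $b>\gamma$. Then $\rho\to0$ uniformly on $\Omega_\gamma$, and Theorem~\ref{thm:main} applies.

If $\gamma>2$, follow the proof of Theorem~\ref{thm:nonconvex} with $m=d-1$. Its three points satisfy $\prod_k\Sigma_k\geq(\tau/2)^m/N>M^{-\gamma}$ for large $M$. Decreasing $\Sigma_d$ slightly moves them into $\Omega_\gamma$.
\end{proof}

At these three points, both $1/\vartheta$ and $g_M$ are $\mc O(N)$. By~\eqref{eq:epsrate}, $N\eps_X^q\to0$ for every $q>1$. So $\eps_X$ cannot be replaced by a higher power, either in the condition $\rho<1$ of Theorem~\ref{thm:main} or in the condition $L\eps_X\leq c$ of Theorem~\ref{thm:sublevel}.

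\section{Conclusion and outlook}
Strong convexity of the TSK objective carries over to finite data, even for its logarithm, wherever the weights of the target's components are large enough compared with the squared interpolation error. The learned factors converge at the rate of this squared error. Convexity with high probability holds on every compact subset of the open cube, and in general it fails on the cube itself.

Some questions remain. Theorem~\ref{thm:sublevel} does not exclude further stationary points with large objective values. For targets with absent or saturated inputs, we locate all minimizers but do not prove that there is only one. Our counterexamples use the Laplace kernel, and convexity on the whole cube is still open for the Gaussian kernel. Finally, our constants depend on the dimension, and noisy data are not treated.

\end{document}
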